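\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\GH}{P_{GH}}

\title{A laminar minorant of submodular functions\\ and the polyhedra of Gomory-Hu trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gomory-Hu trees solve Hu's minimum-requirement tree problem and the minimum cut basis problem. We settle which of the associated polyhedra have compact formulations. One linear system of size $O(n^2m)$ describes, for every $k$, the dominant of the sums of $k$ linearly independent cuts of a graph. Its optimum is the sum of the $k$ smallest Gomory-Hu weights. The system stays exact under matroid constraints on the nodes of the tree, and as a convex program it is exact for every symmetric submodular function. The proof rests on the fact that among all nonnegative submodular functions with the same minimum cut values there is a smallest one, the cut function of a laminar hypergraph. In contrast, the convex hull of the Gomory-Hu trees of an unweighted graph can have extension complexity $2^{\Omega(n)}$, and it is NP-complete to decide whether one of these trees is a subgraph. In particular, a linear program proposed by Stephan in 2010 has the optimal value claimed for it, but his statements on its vertices and on the Gomory-Hu tree polytope are false.
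\end{abstract}

\section{Introduction}

A linear system in variables $(x,z)$ is an {\em extended formulation} of a polyhedron $P$ if $P$ consists of those $x$ that can be completed to a solution. The least number of inequalities in such a system is the {\em extension complexity} of $P$, and formulations of polynomial size are called {\em compact}. The {\em dominant} of a finite set $S\subseteq\R^E$ is $\conv S+\R^E_+$. This is the polyhedron that one has to describe in order to minimize all nonnegative linear objectives over $S$ with one set of constraints.

Let $G=(V,E)$ be a graph with $n\ge2$ nodes, $m$ edges and capacities $c:E\to\R_+$. A {\em tree on $V$} is a spanning tree of the complete graph on $V$; it need not be a subgraph of $G$. Deleting one of its edges divides $V$ into two parts and so defines a {\em fundamental cut} of $G$. In 1961, Gomory and Hu~\cite{GH61} showed that there is a tree on $V$ in which the fundamental cut of each edge $st$ is a minimum $s,t$-cut. We denote the capacities of these cuts by $\gamma_1\le\dots\le\gamma_{n-1}$. Hu~\cite{Hu74}, building on~\cite{AH73}, proved that such a {\em Gomory-Hu tree} minimizes
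\begin{equation}\label{eq:hu}
\sum_{uv\in E}c(uv)\dist_H(u,v)
\end{equation}
over all trees $H$ on $V$. Its fundamental cuts form a minimum basis of the cut space~\cite{BHMS10,HM94}. They contain a minimum $T$-cut~\cite{PR82}, and the lightest of them approximate minimum $k$-cuts~\cite{SV95}.

Stephan~\cite{Stephan10} asked for the polyhedral counterpart of this theory, with $T$-cuts and perfect matchings as the final goal. That goal has since been ruled out by Rothvo\ss~\cite{Rothvoss17}; see also~\cite{BHKL26}. For Gomory-Hu trees themselves, Stephan enlarged Martin's spanning tree formulation~\cite{Martin91} by variables for the fundamental cuts. He stated that the optimal vertices of the resulting program are the trees minimizing~\eqref{eq:hu}. From this he derived a compact formulation for the {\em Gomory-Hu tree polytope} $\GH(G,c)$, the convex hull of the characteristic vectors of all Gomory-Hu trees \cite[Theorem~3.1 and Corollary~3.4]{Stephan10}.

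The proof in~\cite{Stephan10} assumes that every vertex of the enlarged polyhedron lies over a vertex of Martin's polyhedron. However, the new variables model a convex piecewise linear function, and such a function need not attain its minimum at a vertex. The argument therefore gives no lower bound on the value of the program. Nor does a bound follow from the mere fact that the spanning tree polytope is described exactly: in Section~\ref{Sec:2} we meet a model with this property whose gap tends to $2$.

This leaves two questions, whether Hu's problem has a compact formulation and whether $\GH(G,c)$ has one. The answers turn out to be different. The first is positive in a more general form. Let $\delta(X)$ be the set of edges with exactly one end in $X$. Let $D_k(G)$ be the dominant of the vectors $\chi^{\delta(X_1)}+\dots+\chi^{\delta(X_k)}$, where the $k$ cuts are linearly independent over $\mathrm{GF}(2)$.

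\begin{Theorem}\label{T:main1}
Let $G$ be connected and $1\le k\le n-1$. Then $D_k(G)$ has an explicit extended formulation of size $O(n^2m)$, in which $k$ appears only in the right-hand side of one equation. For $c\ge0$, the minimum of $c^Tx$ over $D_k(G)$ is $\gamma_1+\dots+\gamma_k$. Moreover, $D_{n-1}(G)$ is the dominant of the vectors $(\dist_H(u,v))_{uv\in E}$ of the trees $H$ on $V$.
\end{Theorem}

The polyhedron $D_1(G)$ is the cut dominant, for which compact formulations are known from disjunctive programming~\cite{Balas79} and from~\cite{CKLNP09}. We know of no earlier formulation for $D_k(G)$ of size polynomial in both $n$ and $k$. For $k=n-1$ our system reduces to that of Stephan. In this case the program and the assertion that its value is correct are his, and the proof is new. The full result, Theorem~\ref{T:formula}, allows an arbitrary symmetric submodular function and treats the node set of the tree as a variable.

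\begin{Theorem}\label{T:main2}
Consider simple graphs with unit capacities.
\begin{itemize}
\item[(i)] It is NP-complete to decide whether $G$ has a Gomory-Hu tree that is a subgraph of $G$.
\item[(ii)] For infinitely many $n$, there is a graph $G$ on $n$ nodes for which $\GH(G,\one)$ has extension complexity $2^{\Omega(n)}$. The same bound holds for semidefinite extensions.
\end{itemize}
\end{Theorem}

Part~(ii) disproves both statements quoted from~\cite{Stephan10}. Two earlier results are close to part~(i). Naves and Shepherd~\cite{NS18} characterize the graphs that have a Gomory-Hu subtree for {\em every} choice of capacities, and Bunke et al.~\cite{BHMS10} show that minimizing~\eqref{eq:hu} over the spanning trees of $G$ is NP-hard.

We now prove the general inequality behind Theorem~\ref{T:main1}. A set $X$ {\em splits} a set $C$ if both $C\cap X$ and $C\setminus X$ are nonempty. We write $[\,\cdot\,]$ for the truth value of a statement and $a^+$ for $\max\{a,0\}$. Let $f:2^V\to\R_+$ be submodular, that is, $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$. For $s\ne t$ put
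$$r(s,t):=\min\{f(X)\,|\,X\mbox{ splits }\{s,t\}\}.$$
Then $r(s,u)\ge\min\{r(s,t),r(t,u)\}$ for distinct $s,t,u$. So for each $\theta>0$, the relation ``$s=t$ or $r(s,t)\ge\theta$'' is an equivalence relation. Let $\MP_\theta$ be the partition of $V$ into its classes. For the cut function of a graph, these are the $\theta$-edge-connected components.

Let $\ML$ be the family of all sets of size at least two that belong to some $\MP_\theta$. This family is laminar. For $C\in\ML$, the set of all $\theta$ with $C\in\MP_\theta$ is a bounded half-open interval, and we denote its length by $w_C>0$. Note that
\begin{equation}\label{eq:r}
r(s,t)=\sum_{C\in\ML:\;s,t\in C}w_C.
\end{equation}

\begin{Theorem}\label{T:minorant}
For every submodular function $f:2^V\to\R_+$ and every $X\subseteq V$,
$$f(X)\;\ge\;h(X):=\sum_{C\in\ML}w_C\,[X\mbox{ splits }C].$$
\end{Theorem}

\begin{proof}
For $D\subseteq V$ let
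$$h_D(X):=\int_0^\infty\big|\{C\in\MP_\theta\,|\,X\mbox{ splits }C\cap D\}\big|\,d\theta,$$
so that $h_V=h$. We show by induction on $|D|$ that $f(X)\ge h_D(X)$ for all $X\subseteq V$. If $|D|\le1$, then $h_D=0$.

Let $|D|\ge2$. Choose $Y$ minimizing $f$ among the sets that split $D$, and put $b:=f(Y)$, $D_1:=D\cap Y$ and $D_2:=D\setminus Y$. For $\theta\le b$, the set $D$ lies in one class of $\MP_\theta$. For $\theta>b$, no class of $\MP_\theta$ is split by $Y$, so each $C\cap D$ lies in $D_1$ or in $D_2$. Let $g_i$ be the part of the integral $h_{D_i}(X)$ that comes from $\theta>b$. Then
$$h_D(X)=b\,[X\mbox{ splits }D]+g_1+g_2,\qquad h_{D_i}(X)=b\,[X\mbox{ splits }D_i]+g_i,$$
and $g_i=0$ unless $X$ splits $D_i$.

If $X$ splits neither $D_1$ nor $D_2$, then $h_D(X)=b\,[X\mbox{ splits }D]\le f(X)$ by the choice of $Y$. If $X$ splits exactly one of them, say $D_i$, then $h_D(X)=h_{D_i}(X)\le f(X)$ by induction. Suppose that $X$ splits both. The set $X\cap Y$ agrees with $X$ on $D_1$, and $X\cup Y$ agrees with $X$ on $D_2$. Submodularity and induction give
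$$f(X)\ge f(X\cap Y)+f(X\cup Y)-b\ge h_{D_1}(X)+h_{D_2}(X)-b=h_D(X).\qedhere$$
\end{proof}

The function $h$ is the cut function of the weighted hypergraph $\ML$, and it depends on $f$ only through $r$. By~\eqref{eq:r} and $h\le f$, its minimum cut values are again $r$. Thus $h$ is the pointwise smallest nonnegative submodular function with these values.

A {\em connectivity function} is a submodular function $f:2^V\to\R_+$ with $f(\varnothing)=0$ and $f(X)=f(V\setminus X)$ for all $X$. Cut functions of graphs and hypergraphs are examples. The {\em weight} of an edge of a tree $H$ on $V$ is the value of $f$ on either side of that edge, and $f(H)$ denotes the total weight. For graphs, $f(H)$ equals~\eqref{eq:hu}. We use the theorem of Gomory and Hu in the following form.

\begin{Theorem}[\cite{GH61}, see~\cite{GR95} for this generality]\label{T:gh}
For every connectivity function there is a tree on $V$ in which each edge $st$ has weight $r(s,t)$.
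\end{Theorem}

In any such Gomory-Hu tree $H$,
\begin{equation}\label{eq:comp}
\mbox{the components formed by the edges of weight $\ge\theta$ are the classes of $\MP_\theta$.}
\end{equation}
Indeed, nodes in one component are equivalent by transitivity, and nodes in different components are separated by a fundamental cut of weight less than $\theta$. Integrating the number of these edges over $\theta$ gives $f(H)=\sum_{C\in\ML}w_C(|C|-1)$. This yields a Hall-type criterion for a fractional family of cuts to dominate a random tree.

\begin{Corollary}\label{C:hall}
For $\nu:2^V\to\R_+$ the following are equivalent.
\begin{itemize}
\item[(i)] For every nonempty $C\subseteq V$, the sets splitting $C$ have total $\nu$-value at least $|C|-1$.
\item[(ii)] There is a random tree $H$ on $V$ with $\mathbb{E}f(H)\le\sum_X\nu(X)f(X)$ for all connectivity functions $f$ simultaneously.
\end{itemize}
\end{Corollary}

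\begin{proof}
At least $|C|-1$ fundamental cuts of any tree split $C$. So (i) follows from (ii) with $f(X)=[X\mbox{ splits }C]$. Conversely, the connectivity functions form a polyhedral cone, with generators $f_1,\dots,f_N$, say. If (ii) fails, then $(\nu^Tf_j)_j$ lies outside the dominant of the vectors $(f_j(H))_j$. A separating hyperplane gives a connectivity function $f$ with $\nu^Tf<f(H)$ for all trees $H$. But (i) and Theorem~\ref{T:minorant} give $\nu^Tf\ge\nu^Th\ge\sum_Cw_C(|C|-1)$, which is the weight of a Gomory-Hu tree.
\end{proof}

Section~\ref{Sec:2} shows that a small linear system enforces all the conditions in~(i), and proves Theorem~\ref{T:main1}. Section~\ref{Sec:3} contains the proof of Theorem~\ref{T:main2}. Section~\ref{Sec:4} lists some open questions.

\section{A compact formulation for Gomory-Hu trees and cut bases}\label{Sec:2}

A {\em terminal tree} $(H,\pi)$ consists of a tree $H$ on a nonempty set $R\subseteq V$ of {\em terminals} and a map $\pi:V\to R$ that fixes $R$ pointwise. For an edge $st$ of $H$, let $X_{st}$ be the set of all $v\in V$ such that $\pi(v)$ lies in the component of $H-st$ containing $t$. The {\em cost} of $(H,\pi)$ under a connectivity function $f$ is $\sum_{st\in E(H)}f(X_{st})$. The terminal trees with $R=V$ are the trees on $V$.

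We introduce a number $y_s$ and a vector $\alpha_s\in\R^V$ for each node $s$, a number $\lambda_{st}=\lambda_{ts}$ for each unordered pair of distinct nodes, and a vector $\mu_{st}\in\R^V$ for each ordered pair. The system is
\begin{equation}\label{eq:system}
\begin{array}{r@{\;}l@{\qquad}l}
\mu_{st}(s)&=0&\mbox{for all $s\ne t$,}\\
\mu_{st}(v)+\mu_{ts}(v)&=\lambda_{st}&\mbox{for all $s\ne t$ and all $v$,}\\
\alpha_s(v)+\sum_{t\ne s}\mu_{st}(v)&=y_s&\mbox{for all $s,v$,}\\
\sum_{s}\alpha_s(v)&=1&\mbox{for all $v$,}\\
\alpha,\mu&\ge0.
\end{array}
\end{equation}
A terminal tree gives the solution with $y=\chi^R$, $\lambda=\chi^{E(H)}$ and $\alpha_s=\chi^{\pi^{-1}(s)}$, where $\mu_{st}=\chi^{X_{st}}$ for the edges of $H$ and $\mu_{st}=0$ otherwise. The third equation says that, seen from a terminal $s$, the node $\pi(v)$ is either $s$ itself or lies behind exactly one neighbor of $s$.

Every solution has $y_s=\alpha_s(s)\in[0,1]$. Summing the third equation over $s$ shows that $y(V)\ge1$. If $y=\one$, then $\alpha_s(v)=[s=v]$, and~\eqref{eq:system} becomes Martin's formulation~\cite{Martin91} for the spanning trees of the complete graph.

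The Lov\'asz extension of $f$ is given by $\hat f(z):=\int_0^\infty f(\{v\,|\,z(v)>\tau\})\,d\tau$ for $z\in\R^V_+$. It is convex~\cite{Lovasz83}, and for the cut function of $(G,c)$ it equals $\sum_{uv\in E}c(uv)|z(u)-z(v)|$. Since $f$ is symmetric, $\hat f(\mu_{st})=\hat f(\mu_{ts})$. Hence the convex function
$$\varphi_f(\mu):=\sum_{\{s,t\}}\hat f(\mu_{st})$$
is well defined on the solutions of~\eqref{eq:system}. On terminal trees it equals the cost.

For $z\in\R^V$ and nonempty $C\subseteq V$, let $\osc_C(z):=\max_{u\in C}z(u)-\min_{u\in C}z(u)$. This is the Lov\'asz extension of $X\mapsto[X\mbox{ splits }C]$.

\begin{Lemma}\label{L:osc}
Every solution of~\eqref{eq:system} satisfies $\sum_{\{s,t\}}\osc_C(\mu_{st})\ge y(C)-1$ for all nonempty $C\subseteq V$.
\end{Lemma}

\begin{proof}
Fix $v\in C$. We claim that
\begin{equation}\label{eq:term}
\osc_C(\mu_{st})\;\ge\;[s\in C]\,\mu_{st}(v)+[t\in C]\,\mu_{ts}(v).
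\end{equation}
We have $\mu_{st}(v)=\mu_{st}(v)-\mu_{st}(s)$ and $\mu_{ts}(v)=\mu_{st}(t)-\mu_{st}(v)$. So in each of the four cases, the right-hand side is a difference of two values that $\mu_{st}$ takes on $C$. This proves the claim. Summed over all unordered pairs, the right-hand sides give
$$\sum_{s\in C}\sum_{t\ne s}\mu_{st}(v)=y(C)-\sum_{s\in C}\alpha_s(v)\ge y(C)-1.\qedhere$$
\end{proof}

The next lemma is the usual construction of a Gomory-Hu tree for a subset of the nodes. We include the proof because we need the cost in a particular form.

\begin{Lemma}\label{L:terminal}
For every connectivity function and every nonempty $R\subseteq V$, there is a terminal tree with terminal set $R$ and cost $\sum_{C\in\ML}w_C(|C\cap R|-1)^+$.
\end{Lemma}

\begin{proof}
Start with the partition of $V$ into singleton blocks, and scan the edges of a Gomory-Hu tree in order of nonincreasing weight. Keep an edge if the blocks at both of its ends meet $R$. Otherwise merge these two blocks. No block ever contains two nodes of $R$, and a block incident with a kept edge contains one.

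At any moment, let $C$ be a component of the forest of scanned edges. The blocks in $C$ and the kept edges between them form a tree. If there are at least two blocks, each contains exactly one node of $R$. So $C$ contains exactly $(|C\cap R|-1)^+$ kept edges.

At the end, each block contains exactly one node of $R$. Mapping each block to this node gives a terminal tree, whose cost is the total weight of the kept edges. By~\eqref{eq:comp}, the number of kept edges of weight at least $\theta$ is $\sum_{C\in\MP_\theta}(|C\cap R|-1)^+$. Integration over $\theta$ finishes the proof.
\end{proof}

\begin{Theorem}\label{T:formula}
Let $f$ be a connectivity function, and let $y\in[0,1]^V$ with $y(V)\ge1$. The minimum of $\varphi_f$ over the solutions of~\eqref{eq:system} with this $y$ equals
\begin{equation}\label{eq:value}
\sum_{C\in\ML}w_C\,(y(C)-1)^+,
\end{equation}
and it is attained by a convex combination of terminal trees whose average cost is~\eqref{eq:value}. If $y$ lies in the base polytope of a matroid on $V$, the terminal sets of these trees can be chosen to be bases.
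\end{Theorem}

\begin{proof}
Theorem~\ref{T:minorant} gives $\hat f\ge\hat h=\sum_Cw_C\osc_C$. By Lemma~\ref{L:osc} and since $\osc_C\ge0$, every solution satisfies
\begin{equation}\label{eq:chain}
\varphi_f(\mu)\;\ge\;\sum_{C\in\ML}w_C\sum_{\{s,t\}}\osc_C(\mu_{st})\;\ge\;\sum_{C\in\ML}w_C\,(y(C)-1)^+.
\end{equation}

For the converse, note that $y$ lies in the polytope
$$\big\{z\in[0,1]^V\,\big|\,\lfloor y(C)\rfloor\le z(C)\le\lceil y(C)\rceil\mbox{ for all }C\in\ML\cup\{V\}\big\}.$$
This polytope is integral, and so is its intersection with a matroid base polytope. Indeed, the rank inequalities that are tight at a point are spanned by those of a chain, and the incidence matrix of a union of two laminar families is totally unimodular~\cite{Edmonds70}; see also \cite[Chapter~41]{Schrijver03}.

Hence $y=\mathbb{E}\chi^R$ for a random nonempty set $R$, a basis in the matroid case, with $|C\cap R|\in\{\lfloor y(C)\rfloor,\lceil y(C)\rceil\}$ for all $C\in\ML$. The function $a\mapsto(a-1)^+$ is affine between consecutive integers. So the terminal trees of Lemma~\ref{L:terminal} have expected cost~\eqref{eq:value}. Their average is a solution with the given $y$, and by convexity its value is at most~\eqref{eq:value}.
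\end{proof}

To obtain a linear formulation for a graph $G$, we add a vector $x^{st}\in\R^E$ for each unordered pair, as in~\cite{Stephan10}, together with the constraints
\begin{equation}\label{eq:cuts}
x=\sum_{\{s,t\}}x^{st},\qquad x^{st}_e\ge\mu_{st}(u)-\mu_{st}(v)\quad\mbox{for all $s\ne t$, $e\in E$, $u,v\in e$.}
\end{equation}
For a terminal tree, let $x^{H,\pi}:=\sum_{st\in E(H)}\chi^{\delta(X_{st})}$. Its entry at an edge $uv$ is $\dist_H(\pi(u),\pi(v))$.

\begin{Theorem}\label{T:projection}
The projection of~\eqref{eq:system},~\eqref{eq:cuts} onto the $(y,x)$-space is
$$P:=\conv\{(\chi^{V(H)},x^{H,\pi})\,|\,(H,\pi)\mbox{ is a terminal tree}\}+\{0\}\times\R^E_+.$$
This remains true if $y$ is restricted to the base polytope of a matroid of positive rank and $V(H)$ to its bases.
\end{Theorem}

\begin{proof}
The projection clearly contains $P$. Let $p^Ty+c^Tx\ge\beta$ be valid for $P$. Then $c\ge0$; let $f$ be the cut function of $(G,c)$. For any solution of the system, Theorem~\ref{T:formula} provides a random terminal tree with $\mathbb{E}\chi^{V(H)}=y$ and $\mathbb{E}\,c^Tx^{H,\pi}\le\varphi_f(\mu)\le c^Tx$. Hence the solution satisfies the inequality.
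\end{proof}

The same constraints and the same proof apply to hypergraphs, with $\delta(X)$ the set of hyperedges split by $X$.

The choice of the spanning tree formulation matters here. Consider the flow model for~\eqref{eq:hu}, in which $\lambda$ lies in the spanning tree polytope of the complete graph and each pair $uv\in E$ pays for a shortest unit flow under the capacities $\lambda$. Let $G$ be a cycle of length $\ell\ge4$ with unit capacities, plus an isolated node $o$. The minimum of~\eqref{eq:hu} is $2\ell-2$. Give weight $1/\ell$ to the star with center $o$, and spread the remaining weight evenly over $\ell$ trees that each omit a different cycle edge and contain all the others. Each pair can then send $1-2/\ell$ directly, and $1/\ell$ along each of two paths through $o$, of lengths $2$ and $4$. The total cost is only $\ell+4$.

\subsection{The minimum cut basis problem}

\begin{proof}[Proof of Theorem~\ref{T:main1}]
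We take~\eqref{eq:system},~\eqref{eq:cuts} and the equation $y(V)=k+1$. This system has $O(n^2(n+m))=O(n^2m)$ variables and constraints. By Theorem~\ref{T:projection} for the uniform matroid, its projection onto the $x$-space is the dominant $D'$ of the vectors $x^{H,\pi}$ of the terminal trees with $k$ edges. We show that $D'=D_k(G)$.

For an edge $st$ of a terminal tree, the set $X_{st}$ splits $\{s,t\}$, and the set of no other edge does. So the symmetric difference of the sets of one or more distinct edges is neither $\varnothing$ nor $V$. As $G$ is connected, the $k$ cuts are linearly independent. Thus $D'\subseteq D_k(G)$.

Now let $c\ge0$. The shores of a cut of capacity less than $\theta$ are unions of classes of $\MP_\theta$. By~\eqref{eq:comp}, such cuts span a space of dimension at most $|\MP_\theta|-1=|\{i\,|\,\gamma_i<\theta\}|$. Hence the $i$-th lightest of any $k$ independent cuts has capacity at least $\gamma_i$, and $c^Tx\ge\gamma_1+\dots+\gamma_k$ on $D_k(G)$. This value is attained in $D'$: contract all but the $k$ lightest edges of a Gomory-Hu tree, and choose any terminal in each block. So the two dominants have the same minimum for every $c\ge0$, and they are equal. For $k=n-1$ every node is a terminal, which gives the last assertion.
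\end{proof}

\begin{Corollary}\label{C:consequences}
\begin{itemize}
\item[(i)] For a connected planar graph with $m$ edges, the dominant of the vectors $\sum_{Z\in B}\chi^Z$, where $B$ is a basis of the cycle space, has an extended formulation of size $O(m^3)$.
\item[(ii)] For a connected graph and $b\in\R^{n-1}$, the set of all $c\ge0$ whose Gomory-Hu weights satisfy $\gamma_1+\dots+\gamma_k\ge b_k$ for all $k$ is a polyhedron with an extended formulation of size $O(n^3m)$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) The cycle space is the cut space of the dual graph, and loops and parallel edges do not affect the proofs above. (ii) The constraints of our formulation for $D_k(G)$ do not involve $c$. By duality, its minimum is at least $b_k$ if and only if there is a dual solution of value at least $b_k$. The dual constraints are jointly linear in $c$ and the dual variables.
\end{proof}

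\subsection{The all-pairs minimum cut problem}

We return to an arbitrary connectivity function $f$ and fix $y=\one$. The third equation of~\eqref{eq:system} becomes
\begin{equation}\label{eq:martin}
\sum_{t\ne s}\mu_{st}(v)=[s\ne v].
\end{equation}
The {\em level sets} of $\mu_{st}$ are the sets $\{v\,|\,\mu_{st}(v)>\tau\}$ with $0\le\tau<\lambda_{st}$. Each contains $t$, avoids $s$, and occurs for an interval of values $\tau$ of positive length. We show that even a fractional optimal solution solves the all-pairs minimum cut problem.

\begin{Theorem}\label{T:optimal}
Consider the minimization of $\varphi_f$ subject to~\eqref{eq:system} and $y=\one$.
\begin{itemize}
\item[(i)] A solution is optimal if and only if, for all $s\ne t$, every level set of $\mu_{st}$ is a minimum $s,t$-cut.
\item[(ii)] The level sets of any optimal solution include a minimum $u,v$-cut for every pair $u\ne v$.
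\item[(iii)] If every pair has only one minimum cut, up to complementation, then there is only one optimal solution, and it is the Gomory-Hu tree.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Always $\hat f(\mu_{st})\ge\lambda_{st}r(s,t)$, with equality if and only if all level sets of $\mu_{st}$ are minimum $s,t$-cuts. So the stated condition is equivalent to $\varphi_f(\mu)=\sum_{\{s,t\}}\lambda_{st}r(s,t)$, and by~\eqref{eq:r} to
\begin{equation}\label{eq:cond}
\varphi_f(\mu)=\sum_{C\in\ML}w_C\sum_{\{s,t\}\subseteq C}\lambda_{st}.
\end{equation}
For $v\in C$, the inner sum is at most $\sum_{s\in C}\sum_{t\ne s}\mu_{st}(v)=|C|-1$. Hence~\eqref{eq:cond} implies optimality by Theorem~\ref{T:formula}.

Conversely, an optimal solution satisfies~\eqref{eq:chain} with equality throughout. So~\eqref{eq:term} is an equation for every $C\in\ML$, every $v\in C$ and every pair. If $s,t\in C$, this says $\osc_C(\mu_{st})=\lambda_{st}$. Otherwise, choose $v\in\{s,t\}\cap C$ if this set is nonempty, and any $v\in C$ if not. We get $\osc_C(\mu_{st})=0$. The first equality in~\eqref{eq:chain} now reads~\eqref{eq:cond}.

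(ii) Let $C$ consist of $u$ and all nodes $s\ne u$ with $r(s,u)>r(u,v)$. Then $v\notin C$, and~\eqref{eq:martin} gives
$$\sum_{s\in C}\sum_{t\ne s}\big(\mu_{st}(v)-\mu_{st}(u)\big)=1.$$
The two terms of a pair inside $C$ cancel. So $\mu_{st}(v)>\mu_{st}(u)$ for some $s\in C$ and $t\notin C$, and a level set of $\mu_{st}$ splits $\{u,v\}$. By~(i) its value is $r(s,t)$. This is at most $r(u,v)$, since otherwise $t\in C$.

(iii) Fix a Gomory-Hu tree $H$ and an optimal solution. By~\eqref{eq:comp}, the minimum cut of each pair is a fundamental cut of $H$. So~(i) gives $\mu_{st}=\lambda_{st}\chi^{Y_{st}}$, where $Y_{st}$ is a side of an edge of $H$ that contains $t$ and avoids $s$. Let $ab$ be an edge of $H$. No other edge of $H$ separates $a$ from $b$. For $s\notin X_{ab}$, subtracting~\eqref{eq:martin} for $v=a$ from~\eqref{eq:martin} for $v=b$ therefore gives
$$\sum_{t:\;Y_{st}=X_{ab}}\lambda_{st}=[s=a].$$
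Thus $Y_{st}=X_{ab}$ and $\lambda_{st}>0$ imply $s=a$, and by symmetry $t=b$. It follows that $\lambda_{ab}=1$ and $\mu_{ab}=\chi^{X_{ab}}$, and that $\lambda$ vanishes outside $E(H)$.
\end{proof}

Let $G$ be connected, with edges $e_1,\dots,e_m$ and integer capacities. Replacing $c(e_j)$ by $2^mc(e_j)+2^{j-1}$ makes all cut capacities distinct and preserves strict inequalities between them. By~(iii), one linear program whose constraints do not depend on $c$ then returns a Gomory-Hu tree for $(G,c)$. Minimum $T$-cuts for all $T$ can be read off this tree~\cite{PR82}.

\section{No compact formulation for the Gomory-Hu tree polytope}\label{Sec:3}

The hypothesis of Theorem~\ref{T:optimal}(iii) cannot be dropped. We show that ties between minimum cuts can encode graph coloring.

Let $\Gamma$ be a graph with degrees $d_i\le\Delta$, where $\Delta\ge1$, and put $q:=6\Delta+1$. A {\em bundle of width $j$} between two nodes consists of one edge and $j-1$ paths of length two through new nodes. We define a simple graph $G_\Gamma$ with unit capacities as follows.
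\begin{itemize}
\item The {\em major} nodes are a root $o$ and, for each $i\in V(\Gamma)$, a triple $C_i=\{i_1,i_2,i_3\}$.
\item The root is joined to each other major node by a bundle of width $q$. Any two nodes of one triple are joined by a bundle of width $2q$.
\item For each edge $e=ij$ of $\Gamma$ and each color $a\in\{1,2,3\}$, a {\em test node} $z_{e,a}$ is adjacent to the four nodes $i_b,j_b$ with $b\ne a$.
\end{itemize}
The test nodes and the inner nodes of bundles are {\em minor}. They are pairwise nonadjacent and have degree at most $4$. The graph has $O(\Delta|V(\Gamma)|)$ nodes.

The {\em trace} of a cut is the set of major nodes on the shore that does not contain $o$. A cut is cheapest among those with its trace if and only if each minor node has at least half of its neighbors on its own shore. In such a cut with trace $S$, the bundles at $C_i$ contribute $0$, $5q$, $6q$ or $3q$ according as $|S\cap C_i|$ is $0$, $1$, $2$ or $3$. Counting the test nodes as well, the cheapest cuts with trace $C_i$ have capacity $3q+6d_i<4q$, and those with trace $\{i_a\}$ have capacity $5q+2d_i<6q$. This gives three facts.
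\begin{itemize}
\item[(a)] Every cut with nonempty trace has capacity at least $3q>4$.
\item[(b)] If two major nodes do not lie in a common triple, their minimum cuts have capacity less than $4q$, and the trace of each is a single triple. For $o$ and $i_a$, this triple is $C_i$.
\item[(c)] For $a\ne b$, the minimum $i_a,i_b$-cuts are exactly the cheapest cuts with trace $\{i_a\}$ or $\{i_b\}$.
\end{itemize}

A {\em Gomory-Hu subtree} is a Gomory-Hu tree that is a subgraph.

\begin{Lemma}\label{L:coloring}
In a Gomory-Hu subtree of $G_\Gamma$, the root has exactly one neighbor $i_{\kappa(i)}$ in each triple $C_i$, and $\kappa$ is a proper $3$-coloring of $\Gamma$. Every proper $3$-coloring arises in this way.
\end{Lemma}

\begin{proof}
Let $H$ be a Gomory-Hu subtree, rooted at $o$. By (a)--(c), the major nodes form a class of $\MP_5$, and each triple is a class of $\MP_{4q}$. By~\eqref{eq:comp}, these sets induce subtrees of $H$. As the minor nodes are pairwise nonadjacent, they are leaves.

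Let $p_i=i_{\kappa(i)}$ be the middle node of the path induced by $C_i$, and let $i_b$ be an end of this path. By~(c), the fundamental cut of $p_ii_b$ has trace $\{p_i\}$ or $\{i_b\}$. The third node of $C_i$ is on the same side as $p_i$, so the trace is $\{i_b\}$. Hence both ends of the path are children of $p_i$, and the parent of $p_i$ is a major node outside $C_i$. By~(b), the cut of the edge from $p_i$ to its parent has trace $C_i$. So no triple lies below another, and the parent of every $p_i$ is $o$.

No test node is attached to an end $i_b$ of one of these paths. Otherwise it would have only one of its four neighbors on its own shore of the fundamental cut of $p_ii_b$, contrary to~(c). So for $e=ij$, the node $z_{e,a}$ is attached to $p_i$ or $p_j$, by an edge of $G_\Gamma$. This means that $\kappa(i)\ne a$ or $\kappa(j)\ne a$. As this holds for every $a$, the coloring is proper.

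Conversely, let $\kappa$ be a proper $3$-coloring. Join $p_i:=i_{\kappa(i)}$ to $o$ and to the other two nodes of $C_i$. Attach each inner node of a bundle to one of its two neighbors. For $e=ij$, attach $z_{e,a}$ to a neighbor in $\{p_i,p_j\}$, which exists since $\kappa$ is proper. This gives a spanning tree of $G_\Gamma$.

The fundamental cuts of $op_i$ and $p_ii_b$ have traces $C_i$ and $\{i_b\}$. In both, each minor node has at least half of its neighbors on its own shore. So they are minimum cuts by (b) and~(c). Finally, let a minor node $z$ be attached to $p$. A $z,p$-cut either has nonempty trace or contains all edges at $z$. By~(a), the fundamental cut $\delta(\{z\})$ is minimum as well.
\end{proof}

For the exponential bound we use the following result. The slightly weaker bound $2^{\Omega(N/\log N)}$ for linear extensions was proved earlier by G\"o\"os, Jain and Watson~\cite{GJW18}.

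\begin{Theorem}[Pelleriti and Pokutta {\cite[Main Theorem~4]{PP26}}]\label{T:stable}
There is a constant $\Delta$ such that, for every large $N$, some graph with $N$ nodes and maximum degree at most $\Delta$ has a stable set polytope of linear and semidefinite extension complexity $2^{\Omega(N)}$.
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{T:main2}]
(i) A given tree can be checked with $n-1$ maximum flow computations. Hardness follows from Lemma~\ref{L:coloring}, since $3$-colorability is NP-complete~\cite{GJS76}.

(ii) Take a graph $\Gamma_0$ from Theorem~\ref{T:stable}, and obtain $\Gamma$ by subdividing each edge twice. Then $G_\Gamma$ has $n=\Theta(N)$ nodes. Consider the proper colorings of $\Gamma$ that use colors $1,2$ on the nodes of $\Gamma_0$ and colors $1,3$ on the new nodes. Exactly one of the two new nodes on an edge has color $1$. So a coloring of $V(\Gamma_0)$ extends to the new nodes if and only if every edge of $\Gamma_0$ has an end of color $2$, that is, if and only if the nodes of color $1$ form a stable set.

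Denote the coordinates of $\GH(G_\Gamma,\one)$ by $\lambda_{st}$. Take the face on which $\lambda_{st}=0$ for all $st\notin E(G_\Gamma)$, $\lambda_{oi_3}=0$ for all $i\in V(\Gamma_0)$, and $\lambda_{oi_2}=0$ for all new nodes $i$. By Lemma~\ref{L:coloring}, its projection onto the coordinates $\lambda_{oi_1}$, $i\in V(\Gamma_0)$, is the stable set polytope of $\Gamma_0$. Passing to a face or to a projection increases neither the linear nor the semidefinite extension complexity.
\end{proof}

The construction has three further consequences.

First, the program of Theorem~\ref{T:optimal}, linearized by~\eqref{eq:cuts}, has optimal vertices that are not trees. Otherwise its optimal face would be a compact extension of $\GH(G_\Gamma,\one)$.

Second, given positive prices on the pairs of nodes, a cheapest Gomory-Hu tree is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$. It suffices to give price $1$ to the edges of $G_\Gamma$ and a large price to all other pairs.

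Third, the description of tree distances in Theorem~\ref{T:main1} has no analogue for subgraphs. Take the graph $G_\Gamma$ from the proof of~(ii) and the dominant of the distance vectors $x$ of its own spanning trees. By Theorem~\ref{T:optimal}(i), the face minimizing $\one^Tx$ is the convex hull of the distance vectors of the Gomory-Hu subtrees. These satisfy $x_{oi_a}=2-\lambda_{oi_a}$. So this dominant also has extension complexity $2^{\Omega(n)}$.

\section{Conclusion}\label{Sec:4}

The cuts of a Gomory-Hu tree and its terminals can be described together by a compact linear program, although the convex hull of its edge sets has no compact description. The program is not an integral polyhedron. It is exact because every connectivity function dominates a laminar hypergraph with the same optimum, and for a single hyperedge exactness is a short count.

Three questions remain open here. Theorem~\ref{T:minorant} does not use symmetry and thus applies to directed cuts, for which Gomory-Hu trees need not exist~\cite{Benczur95}. Is there a compact formulation for the dominant of the directed cut bases? Does Corollary~\ref{C:consequences}(i) extend to the cycle bases of nonplanar graphs? Finally, the cut dominant has a formulation of size $O(nm)$, and we do not know whether the additional factor $n$ in Theorem~\ref{T:main1} is necessary.

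\begin{thebibliography}{99}

\bibitem{AH73}
\textsc{D.~Adolphson and T.~C. Hu}, \emph{Optimal linear ordering}, SIAM J. Appl. Math. \textbf{25} (1973), pp.~403--423.

\bibitem{Balas79}
\textsc{E.~Balas}, \emph{Disjunctive programming}, Ann. Discrete Math. \textbf{5} (1979), pp.~3--51.

\bibitem{Benczur95}
\textsc{A.~A. Bencz\'ur}, \emph{Counterexamples for directed and node capacitated cut-trees}, SIAM J. Comput. \textbf{24} (1995), pp.~505--510.

\bibitem{BHKL26}
\textsc{A.~E. Black, C.~Hertrich, S.~Kober, and G.~Loho}, \emph{Two linear programs are better than one}, arXiv:2610.15909, 2026.

\bibitem{BHMS10}
\textsc{F.~Bunke, H.~W. Hamacher, F.~Maffioli, and A.~Schwahn}, \emph{Minimum cut bases in undirected networks}, Discrete Appl. Math. \textbf{158} (2010), pp.~277--290.

\bibitem{CKLNP09}
\textsc{R.~D. Carr, G.~Konjevod, G.~Little, V.~Natarajan, and O.~Parekh}, \emph{Compacting cuts: a new linear formulation for minimum cut}, ACM Trans. Algorithms \textbf{5}, no.~3 (2009).

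\bibitem{Edmonds70}
\textsc{J.~Edmonds}, \emph{Submodular functions, matroids, and certain polyhedra}, in Combinatorial Structures and their Applications, Gordon and Breach, 1970, pp.~69--87.

\bibitem{GJS76}
\textsc{M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer}, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci. \textbf{1} (1976), pp.~237--267.

\bibitem{GR95}
\textsc{M.~X. Goemans and V.~S. Ramakrishnan}, \emph{Minimizing submodular functions over families of sets}, Combinatorica \textbf{15} (1995), pp.~499--513.

\bibitem{GH61}
\textsc{R.~E. Gomory and T.~C. Hu}, \emph{Multi-terminal network flows}, J. Soc. Indust. Appl. Math. \textbf{9} (1961), pp.~551--570.

\bibitem{GJW18}
\textsc{M.~G\"o\"os, R.~Jain, and T.~Watson}, \emph{Extension complexity of independent set polytopes}, SIAM J. Comput. \textbf{47} (2018), pp.~241--269.

\bibitem{HM94}
\textsc{D.~Hartvigsen and R.~Mardon}, \emph{The all-pairs min cut problem and the minimum cycle basis problem on planar graphs}, SIAM J. Discrete Math. \textbf{7} (1994), pp.~403--418.

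\bibitem{Hu74}
\textsc{T.~C. Hu}, \emph{Optimum communication spanning trees}, SIAM J. Comput. \textbf{3} (1974), pp.~188--195.

\bibitem{Lovasz83}
\textsc{L.~Lov\'asz}, \emph{Submodular functions and convexity}, in Mathematical Programming: The State of the Art, Springer, 1983, pp.~235--257.

\bibitem{Martin91}
\textsc{R.~K. Martin}, \emph{Using separation algorithms to generate mixed integer model reformulations}, Oper. Res. Lett. \textbf{10} (1991), pp.~119--128.

\bibitem{NS18}
\textsc{G.~Naves and F.~B. Shepherd}, \emph{When do Gomory-Hu subtrees exist?}, arXiv:1807.07331, 2018.

\bibitem{PR82}
\textsc{M.~W. Padberg and M.~R. Rao}, \emph{Odd minimum cut-sets and $b$-matchings}, Math. Oper. Res. \textbf{7} (1982), pp.~67--80.

\bibitem{PP26}
\textsc{N.~Pelleriti and S.~Pokutta}, \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}, arXiv:2612.35578, 2026.

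\bibitem{Rothvoss17}
\textsc{T.~Rothvo\ss}, \emph{The matching polytope has exponential extension complexity}, J. ACM \textbf{64}, no.~6 (2017).

\bibitem{SV95}
\textsc{H.~Saran and V.~V. Vazirani}, \emph{Finding $k$ cuts within twice the optimal}, SIAM J. Comput. \textbf{24} (1995), pp.~101--108.

\bibitem{Schrijver03}
\textsc{A.~Schrijver}, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{Stephan10}
\textsc{R.~Stephan}, \emph{An extension of disjunctive programming and its impact for compact tree formulations}, arXiv:1007.1136, 2010.

\end{thebibliography}
\end{document}
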